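\documentclass[11pt]{article}

\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{boxedminipage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\cH}{{\mathcal H}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\round}[1]{\left\lfloor #1 \right\rceil}

\newenvironment{myalgo}[1]%
{\begin{center}\begin{boxedminipage}{0.9\linewidth}
\begin{center}\textbf{\texttt{#1}}\end{center}
\begin{tabbing}
....\=...\=...\=...\=...\= \+ \kill}%
{\end{tabbing}\end{boxedminipage}\end{center}}

\title{StairBoost: An Optimal Boosting Algorithm for a Single Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We present StairBoost, a boosting algorithm that keeps a single network and one scalar output unit. It needs only the averaged part of SelfieBoost's success test. After $T$ successful iterations with edge $\rho$, its training error is $O((1-2\rho)^{T/2}\,T^{-\alpha})$, for an explicit $\alpha=\alpha(\rho)\in[\frac{9}{20},\frac12)$. We prove that no black-box booster, ensembles included, does better by more than a constant factor. We also find the optimal error of boosters that only reweight the examples. They cannot always guarantee the bound $e^{-\rho T}$ stated for SelfieBoost, whereas StairBoost beats this bound for every $\rho$ and $T$.
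\end{abstract}

\section{Introduction}

Deep networks are usually trained by Stochastic Gradient Descent (SGD), which tends to reach a moderate accuracy quickly and a high accuracy slowly. Boosting turns moderate accuracy into high accuracy, so it is natural to run AdaBoost \cite{FS97} on top of SGD \cite{SB00}. The price is an ensemble of networks, all of which must be evaluated at prediction time.

The SelfieBoost algorithm of Shalev-Shwartz \cite{selfie} avoids the ensemble. It replaces the current network by a new one whenever the new network passes a test with two parts: a regularized edge must exceed $\rho$ on average, and no prediction on the training set may move by more than $1$. The main theorem of \cite{selfie} states that $T$ successful iterations give a training error of at most $e^{-\rho T}$. Later work changed the setting. The method of \cite{SW16} returns an ensemble, and BoostResNet \cite{HALS18} obtains exponential decay by adding a residual block at each iteration, under a different weak learning condition.

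Sharper results are known for ensembles. A weak classifier whose correlation with the labels is $\gamma$ yields a regularized edge of $\rho=\gamma^2/2$. In these terms, AdaBoost and its confidence-rated and domain-partitioning versions \cite{SS99} have error at most $(1-2\rho)^{T/2}$. For $\pm1$-valued weak classifiers, boost-by-majority \cite{Freund95} attains the optimal error, a binomial tail of order $(1-2\rho)^{T/2}\,T^{-1/2}$. Drifting games \cite{Schapire01} extend this theory to $[-1,1]$-valued classifiers of correlation $\gamma$, and Wang and Kohn \cite{WK22} found the limiting optimal error in that game when $\gamma^2T$ is held fixed. SelfieBoost's test asks for less than correlation $\gamma$, so these optimality results do not determine the best error under it.

In this paper we determine that error up to a constant factor, for every $\rho\in(0,\frac12)$, and we attain it with a single network. Our algorithm, StairBoost, uses only the first part of the test. Its error is always below $e^{-\rho T}$, and is
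\[
O\left((1-2\rho)^{T/2}\,T^{-\alpha}\right)
\]
for an explicit $\alpha\in[\frac9{20},\frac12)$ (Theorem~\ref{thm:main}). A matching lower bound holds for all black-box boosters, even when both parts of the test are passed (Theorem~\ref{thm:lower}). In particular, the power $T^{-1/2}$ of boost-by-majority is unattainable here. A variant of StairBoost never needs to enlarge the architecture (Lemma~\ref{lem:progress}).

StairBoost passes the output of the network through a scalar function that does not depend on the data. Some change of this kind is necessary. We show that the optimal error of boosters that only reweight the examples, as SelfieBoost does, is $\Theta(e^{-\bar RT}\,T^{-\bar\alpha})$, where $\bar R<0.091$ for $\rho=0.1$ (Theorem~\ref{thm:plain}). The main theorem of \cite{selfie} is therefore incorrect as stated, although its $O(\log(1/\epsilon)/\rho)$ rate can be recovered with other weights.

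We borrow several ideas. Time-dependent potentials, and lower bounds through random weak learners, come from \cite{Freund95,Schapire01}. Keeping a discrete state for each example is familiar from boosting with branching programs \cite{MM02,LS08}. Our weight update has the form used in testing by betting \cite{SV01,WR24}. Finally, the factor $T^{-1/2}$ is classical for large deviations of independent sums \cite{BR60}, and it is known that controlling the variance of a martingale changes the analogous power in the local limit theorem \cite{GPZ14,AZ16}. As in \cite{AZ16,WK22}, we compare a discrete game with an explicit self-similar potential. The mechanism in our game is different: the weak learner controls the drift of an exponentially tilted walk, at a quadratic cost.

\section{The StairBoost Algorithm}

The training set is $(x_1,y_1),\ldots,(x_m,y_m)\in\reals^d\times\{\pm1\}$. Fix an edge parameter $\rho\in(0,\frac12)$ and put
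\begin{equation}\label{eqn:const}
\gamma=\sqrt{2\rho},\quad s=\sqrt{1-2\rho},\quad
\beta=\frac12\log\frac{1+\gamma}{1-\gamma},\quad
v=\beta^2+\frac{s^2(\beta-\gamma)^2}{\gamma^4},\quad
\alpha=\frac{\beta^2}{2v}~.
\end{equation}
Throughout, constants, including those in $O(\cdot)$, depend only on $\rho$.

At iteration $t$ the booster holds a network $f_t$ and chooses a distribution $D$ over the examples. The weak learner returns a network $g_t$. Write $h_{t,i}=g_t(x_i)-f_t(x_i)$. The first part of SelfieBoost's test is $\sum_iD_i[-y_ih_{t,i}+\frac12h_{t,i}^2]<-\rho$, or equivalently
\begin{equation}\label{eqn:test}
\sum_{i=1}^m D_i\,(y_i-h_{t,i})^2<s^2~.
\end{equation}
The second part is
\begin{equation}\label{eqn:sup}
|h_{t,i}|\le1\quad\text{for all } i~.
\end{equation}
We call an iteration \emph{successful} if \eqref{eqn:test} holds.

SelfieBoost sets $f_{t+1}=g_t$, so it adds the increment $h$ to the current prediction. It is better to add a nonlinear function $\psi(h)$, but computing $h$ seems to require both $f_t$ and $g_t$. StairBoost gets around this by keeping the values of $f_t$ on a grid $A\mathbb{Z}$. As long as $|h|<A/2$, the single number $g_t(x)$ reveals both $f_t(x)$ and $h$, so the old network can be discarded. Larger increments are rare, because they are expensive in \eqref{eqn:test}.

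For a label $y$, an increment $h$, and a \emph{tilt} $\mu$ with $|\mu|\le\gamma/(2\beta)$, define
\[
\lambda_y(\mu)=\frac{1-y\mu\beta/\gamma}{2s^2},\qquad
q_y(h;\mu)=1+\lambda_y(\mu)\left((y-h)^2-s^2\right),\qquad
\psi(h;\mu)=\frac12\log\frac{q_{-1}(h;\mu)}{q_{1}(h;\mu)}~.
\]
Both $\lambda_y$ and $q_y$ are positive. Let $\delta=\rho^2/(2T)$, and call $\ell=\delta f_t(x)/A$ the \emph{score} of $x$. The \emph{untilted} version of the algorithm uses $\mu_t(\ell)\equiv0$. The \emph{tilted} version uses
\begin{equation}\label{eqn:tilt}
\mu_t(\ell)=\text{the point of } [-n^{-2/5},n^{-2/5}] \text{ closest to } -\ell/N_n~,
\end{equation}
where $n=n_0+T-t$, $N_n=vn+10n^{4/5}$, and $n_0$ is a large constant. With $\round{\cdot}$ denoting a nearest integer, the output unit is
\[
\phi_t(z)=A\left(k+\round{\frac{\psi(z-Ak;\,\mu_t(\delta k))}{\delta}}\right),
\qquad\text{where } k=\round{z/A}~.
\]
It does not depend on the data, and it takes a constant number of scalar operations to evaluate.

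\begin{myalgo}{StairBoost}
\textbf{Parameters:} edge $\rho\in(0,\frac12)$, number of iterations $T$, grid spacing $A$\\
\textbf{Initialization:} $f_1\equiv0$ and $K_{1,i}=1$ for all $i$\\
\textbf{for} $t=1,\ldots,T$ \+\\
let $\mu_{t,i}=\mu_t(\delta f_t(x_i)/A)$ and $D_i\propto\lambda_{y_i}(\mu_{t,i})\,K_{t,i}+\delta$\\
run SGD to find a network $g_t$ with small $\sum_iD_i\,(y_i+f_t(x_i)-g_t(x_i))^2$\\
\textbf{if} \eqref{eqn:test} holds \+\\
set $K_{t+1,i}=K_{t,i}\,q_{y_i}(h_{t,i};\mu_{t,i})$ for all $i$\\
set $f_{t+1}=\phi_t\circ g_t$ and discard $f_t$ \-\\
\textbf{else} \+\\
repeat the search with more effort, and stop if it fails
\end{myalgo}

\section{Analysis}

Let $M(f)=|\{i:y_if(x_i)\le0\}|$ count the training mistakes of $f$, and let $\err(f)=M(f)/m$.

\subsection{The convergence rate}

Our main theorem bounds the error in terms of the number of successful iterations.

\begin{theorem}\label{thm:main}
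For every $\rho\in(0,\frac12)$ there are constants $n_0,C$ for which the following holds. Given $T\ge1$, let
\[
\epsilon_T=(1-2\rho)^{T/2}\min\{1,\,C\,T^{-\alpha}\}~.
\]
Run StairBoost with $A\ge2+2/\sqrt{\delta\epsilon_T}$, tilted if $CT^{-\alpha}<1$ and untilted otherwise. If all $T$ iterations are successful, then
\[
\err(f_{T+1})~\le~e^{\rho^2}\epsilon_T~<~e^{-\rho T}~.
\]
If \eqref{eqn:sup} also holds at every iteration, the same bound holds for every $A>2$.
\end{theorem}

\begin{proof}
By the choice of $D$, condition \eqref{eqn:test} says that
\[
\sum_i(K_{t+1,i}-K_{t,i})+\delta\sum_i\left((y_i-h_{t,i})^2-s^2\right)<0~.
\]
Summing over $t$ gives
\begin{equation}\label{eqn:budget}
\sum_{i=1}^m\Big[K_{T+1,i}+\delta\sum_{t=1}^T(y_i-h_{t,i})^2\Big]\le m(1+\delta T)\le m\,e^{\rho^2/2}~.
\end{equation}
All terms are nonnegative. We will show that the bracket of every misclassified example is at least $e^{-\rho^2/4}/\epsilon_T$. This gives the first inequality of the theorem. The second follows from $\frac12\log(1-2\rho)<-\rho-\rho^2$.

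Fix a misclassified example and drop the index $i$. If $|h_t|\ge A/2$ for some $t$, its bracket is at least $\delta(A/2-1)^2\ge1/\epsilon_T$. This case cannot occur when \eqref{eqn:sup} holds and $A>2$.

Otherwise $\round{g_t(x)/A}=f_t(x)/A$ for every $t$. The scores $\ell_t=\delta f_t(x)/A$ then satisfy
\[
\ell_1=0,\qquad|\ell_{t+1}-\ell_t-\psi_t|\le\delta/2,\qquad\text{where }\psi_t=\psi(h_t;\mu_t(\ell_t))~.
\]
Define $G=\frac12\log(q_1q_{-1})$, so that $\log q_y=G-y\psi$, and let $G_t=G(h_t;\mu_t(\ell_t))$. Since $y\ell_{T+1}\le0$,
\[
\log K_{T+1}=\sum_tG_t-y\sum_t\psi_t~\ge~\sum_tG_t+|\ell_{T+1}|-\frac{\rho^2}4~.
\]
It remains to show that $\sum_tG_t+|\ell_{T+1}|\ge\log(1/\epsilon_T)$. In the untilted case, Lemma~\ref{lem:step} below gives $G_t\ge\log(1/s)$ for every $t$. In the tilted case, Lemmas~\ref{lem:step} and~\ref{lem:potential} give the lower bound $T\log(1/s)+\alpha\log T-\log C$ for some constant $C$, which we take as the constant of the theorem.
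\end{proof}

The two lemmas concern the following inequality, which is to hold uniformly in $h$ for all small $|\mu|$ and $\kappa\ge0$:
\begin{equation}\label{eqn:step}
\mu\psi-\frac\kappa2\psi^2-G~\le~-R+\frac v2\mu^2-\frac{\sigma^2}2\kappa+O\left(|\mu|^3+|\mu|\kappa+\kappa^2\right)~.
\end{equation}

\begin{lemma}\label{lem:step}
The function $\psi$ of StairBoost is bounded, $G(h;0)\ge\log(1/s)$ for all $h\in\reals$, and \eqref{eqn:step} holds with $R=\log(1/s)$, $\sigma=\beta$, and $v$ as in \eqref{eqn:const}.
\end{lemma}

\begin{proof}
We have $q_y(h;0)=(s^2+(y-h)^2)/(2s^2)\ge\frac12$, and so
\[
\left|\frac{q_y(h;\mu)}{q_y(h;0)}-1\right|=\frac{|\mu|\beta}\gamma\left|1-\frac1{q_y(h;0)}\right|\le\frac{|\mu|\beta}\gamma\le\frac12~.
\]
The function $\psi(h;0)$ is continuous and vanishes at infinity, hence $\psi$ is bounded. Multiplying out gives
\begin{equation}\label{eqn:identity}
q_1(h;0)\,q_{-1}(h;0)=\frac1{s^2}\left(1+\frac{(h^2-\gamma^2)^2}{4s^2}\right)~,
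\end{equation}
which proves the second claim.

Let $J(h)$ be the left side of \eqref{eqn:step}. It is unchanged under $(h,\mu)\mapsto(-h,-\mu)$, so we may assume $h\ge0$. By the first display, $J(h)=-G(h;0)+O(|\mu|+\kappa)$ uniformly in $h$. By \eqref{eqn:identity}, $-G(h;0)$ tends to $-\infty$ and has a unique maximum on $[0,\infty)$, at $h=\gamma$, with second derivative $-\gamma^2/s^2$. For small $\mu,\kappa$, the maximizer of $J$ therefore lies in a neighborhood of $\gamma$ on which $J$ is strongly concave, and it equals $\gamma+O(|\mu|+\kappa)$. Taylor expansion at $\gamma$ yields
\[
\max_{h\ge0}J(h)\le J(\gamma)+\frac{s^2}{2\gamma^2}J'(\gamma)^2+O\left((|\mu|+\kappa)^3\right)~.
\]
A direct computation at $h=\gamma$ gives
\[
q_y=\frac{1+\mu\beta}{1+y\gamma},\qquad
\frac{\partial\log q_y}{\partial h}=\frac{-y+\mu\beta/\gamma}{1+\mu\beta}~.
\]
Thus $\psi(\gamma;\mu)=\beta$, and
\[
J(\gamma)=\log s+\mu\beta-\log(1+\mu\beta)-\frac{\kappa\beta^2}2,\qquad
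J'(\gamma)=\frac{\mu(1-\beta/\gamma)-\kappa\beta}{1+\mu\beta}~.
\]
After substitution, the coefficient of $\mu^2/2$ is $\beta^2+s^2(\beta-\gamma)^2/\gamma^4=v$, and \eqref{eqn:step} follows.
\end{proof}

The next lemma sums \eqref{eqn:step} over time. We state it for general $\psi,G,R,\sigma,v$, since we will use it again.

\begin{lemma}\label{lem:potential}
Let $\psi$ and $G$ be functions of $(h,\mu,\kappa)$ that satisfy \eqref{eqn:step}, with $\psi$ bounded and $0<\sigma^2\le v$. Define $\mu_t(\ell)$ by \eqref{eqn:tilt}, with this $v$ and with $n_0$ large enough. Let $\kappa_t(\ell)=1/N_n$ if $|\mu_t(\ell)|\le\frac12n^{-2/5}$, and $\kappa_t(\ell)=0$ otherwise. Given sequences $(h_t)$ and $(\ell_t)$, let $\psi_t,G_t$ be the values at $(h_t,\mu_t(\ell_t),\kappa_t(\ell_t))$. If $\ell_1=0$ and $|\ell_{t+1}-\ell_t-\psi_t|\le1/T$ for all $t$, then
\[
\sum_{t=1}^TG_t+|\ell_{T+1}|~\ge~RT+\frac{\sigma^2}{2v}\log T-O(1)~.
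\]
\end{lemma}

\begin{proof}
We use the potential
\[
H_n(\ell)=\min_{|\mu|\le n^{-2/5}}\left(\mu\ell+\tfrac12N_n\mu^2\right)~.
\]
It is $1$-Lipschitz and $H_n(0)=0$. Fix $t$, let $n=n_0+T-t$, and write $\mu=\mu_t(\ell_t)$ and $\kappa=\kappa_t(\ell_t)$. Then $\mu$ is the minimizer in $H_n(\ell_t)$.

We first claim that
\begin{equation}\label{eqn:space}
H_n(\ell_t+\psi_t)\le H_n(\ell_t)+\mu\psi_t-\frac\kappa2\psi_t^2~.
\end{equation}
To see this, substitute $\mu-\kappa\psi_t$ in the minimum that defines the left side. If $\kappa=0$, the claim is immediate. If $\kappa=1/N_n$, this point is feasible for large $n_0$ because $\psi$ is bounded, and the claim follows from $\ell_t=-N_n\mu$.

Next, let $\mu'$ be the minimizer in $H_{n+1}(\ell_t)$. It is feasible for $H_n$. It also satisfies $|\mu'|\ge\frac n{n+1}|\mu|$, since both $1/N_n$ and $n^{-2/5}$ retain at least the fraction $\frac n{n+1}$ of their value when $n$ increases by one. As $N_{n+1}-N_n\ge v+4n^{-1/5}$, we get
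\begin{equation}\label{eqn:time}
H_{n+1}(\ell_t)-H_n(\ell_t)\ge\frac{N_{n+1}-N_n}2\,\mu'^2\ge\frac v2\mu^2+2n^{-1/5}\mu^2-O(n^{-9/5})~.
\end{equation}
The error term in \eqref{eqn:step} is $O(n^{-6/5})$. Combining \eqref{eqn:step}, \eqref{eqn:space} and \eqref{eqn:time},
\[
G_t\ge R+H_n(\ell_{t+1})-H_{n+1}(\ell_t)+\left[\frac{\sigma^2\kappa}2+2n^{-1/5}\mu^2\right]-\frac1T-O(n^{-6/5})~.
\]
If $\kappa=1/N_n$, the first term in the bracket is $\frac{\sigma^2}{2vn}-O(n^{-6/5})$. If $\kappa=0$, then $\mu^2>\frac14n^{-4/5}$, and the second term is at least $\frac1{2n}\ge\frac{\sigma^2}{2vn}$. Now sum over $t$. The potentials telescope to $H_{n_0}(\ell_{T+1})\ge-|\ell_{T+1}|$, the errors sum to $O(1)$, and $\sum_{n=n_0}^{n_0+T-1}1/n\ge\log(T/n_0)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. For small $\epsilon$, it follows that error $\epsilon$ is reached within
\[
T=\frac{\log(1/\epsilon)-\alpha\log\log(1/\epsilon)}{\log(1/s)}+O(1)
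\]
successful iterations.

Let us also verify that $\frac9{20}\le\alpha<\frac12$. The upper bound holds since $\beta>\gamma$. The lower bound is equivalent to $\beta-\gamma\le\gamma^2\beta/(3s)$. Both sides vanish at $\gamma=0$, and the derivative of the left side is $\gamma^2/s^2$. Using $\beta\ge\gamma$, the derivative of the right side is at least $\gamma^2(s^2+2)/(3s^3)\ge\gamma^2/s^2$. Moreover, $\beta-\gamma\sim\gamma^3/3$ as $\gamma\to0$, so $\alpha\to\frac9{20}$ as $\rho\to0$.

\subsection{A matching lower bound}

A \emph{black-box booster} starts from $f_1\equiv0$. At iteration $t$ it chooses $D$, receives $g_t$, and sets $f_{t+1}(x)=\Phi_t(g_1(x),\ldots,g_t(x))$. Both $D$ and the function $\Phi_t$ may depend arbitrarily on the training set and on the past. This covers SelfieBoost, StairBoost, and every rule for aggregating the increments $g_t-f_t$ into an ensemble. In our lower bounds the $x_i$ are distinct, so any prescribed values $g_t(x_i)$ are realized by a large enough network.

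\begin{theorem}\label{thm:lower}
For every $\rho\in(0,\frac12)$ there is $c>0$ with the following property. Let $T\ge1$, and take a training set of distinct points with balanced labels, whose size is large enough in terms of $T$ and $\rho$. For every black-box booster there are answers $g_1,\ldots,g_T$ that satisfy both \eqref{eqn:test} and \eqref{eqn:sup}, and for which
\[
\err(f_{T+1})~\ge~c\,(1-2\rho)^{T/2}\,T^{-\alpha}~.
\]
\end{theorem}

The weak learner will use two values of the increment, and shift them slightly to steer the log-likelihood ratio of the two labels towards zero. The following counterpart of Lemma~\ref{lem:potential} measures the effect of such steering.

\begin{lemma}\label{lem:paths}
For small $|\mu|$ and $\xi\in\{\pm1\}$, let $\pi_\mu(\xi)>0$ and $\psi_\mu(\xi)$ be continuous in $\mu$, with $\psi_0(-1)<0$. Let $Z_\mu=\sum_\xi\pi_\mu(\xi)e^{\mu\psi_\mu(\xi)}$, and let $\E_\mu$ be the expectation under the probabilities $\pi_\mu e^{\mu\psi_\mu}/Z_\mu$. Suppose that, for some $R$ and some $v,\sigma>0$,
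\begin{equation}\label{eqn:moments}
\log Z_\mu=-R+\frac v2\mu^2+O(|\mu|^3),\qquad
\E_\mu\psi_\mu=v\mu+O(\mu^2),\qquad
\E_\mu\psi_\mu^2=\sigma^2+O(|\mu|)~.
\end{equation}
Then for every $T$ there is a rule that chooses $\mu_t$ from $\xi_1,\ldots,\xi_{t-1}$ such that, with $L(\xi)=\sum_{t=1}^T\psi_{\mu_t}(\xi_t)$,
\[
\sum_{\xi\in\{\pm1\}^T:\,L(\xi)\le0}e^{L(\xi)}\prod_{t=1}^T\pi_{\mu_t}(\xi_t)~\ge~c\,e^{-RT}\,T^{-\sigma^2/(2v)}~,
\]
where $c>0$ does not depend on $T$.
\end{lemma}

\begin{proof}
Let $n_1$ be a large constant. For $T\le n_1$ it suffices to take $\mu_t=0$ and the path $(-1,\ldots,-1)$, so assume $T>n_1$. Let $X_n$ be the partial sum of $L$ when $n$ steps remain, so $X_T=0$ and $X_0=L$. Call a path \emph{good} as long as $|X_n|\le n^{3/5}$. In the step from $X_{n+1}=x$ to $X_n$, choose $\mu=-x/(vn)$ if $n\ge n_1$ and the path is still good. Otherwise choose $\mu=0$.

Consider a step of the first kind, where $\mu=O(n^{-2/5})$. Define
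\[
W_n(x)=n^{-\sigma^2/(2v)}e^{-x^2/(2vn)},\qquad S_n(x)=\sum_\xi\pi_\mu(\xi)\,W_n(x+\psi_\mu(\xi))~.
\]
Since $W_n(x+\psi)=W_n(x)\,e^{\mu\psi-\psi^2/(2vn)}$, assumption \eqref{eqn:moments} gives
\[
\log\frac{S_n(x)}{W_n(x)}=-R+\frac v2\mu^2-\frac{\sigma^2}{2vn}+O(n^{-6/5})~.
\]
We also have $\log(W_{n+1}(x)/W_n(x))=\frac v2\mu^2-\frac{\sigma^2}{2vn}+O(n^{-9/5})$. Therefore
\begin{equation}\label{eqn:harmonic}
S_n(x)=e^{-R+O(n^{-6/5})}\,W_{n+1}(x)~.
\end{equation}

Let $\mathbb Q$ be the law of the path that picks $\xi$ with probability $\pi_\mu(\xi)W_n(x+\psi_\mu(\xi))/S_n(x)$, and stops when it reaches $X_{n_1}$ or ceases to be good. By \eqref{eqn:moments}, the mean step under $\mathbb Q$ is $v\mu+O(\mu^2+1/n)=-x/n+O(n^{-4/5})$. Hence
\[
\frac{X_n}n-\frac{X_{n+1}}{n+1}=\frac1n\left(\psi_\mu(\xi)+\frac x{n+1}\right)
\]
has absolute value $O(1/n)$ and conditional mean $O(n^{-9/5})$. Freeze $X_n/n$ when the path stops. It then differs by $O(n^{-4/5})$ from a martingale, started at $0$, whose squared increment bounds sum to $O(1/n)$. To cease being good at $n$, the path needs $|X_n|/n>n^{-2/5}$. By Azuma's inequality this has probability at most $2\exp(-c'n^{1/5})$ for large $n$, where $c'>0$ is independent of $T$ and $n_1$. A union bound shows that, for large $n_1$, the path stays good down to $X_{n_1}$ with probability at least $\frac12$.

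For each such path, \eqref{eqn:harmonic} and $W_{n_1}\le1$ give
\[
\prod_{t\le T-n_1}\pi_{\mu_t}(\xi_t)=\mathbb Q(\text{path})\prod_{n=n_1}^{T-1}\frac{S_n(X_{n+1})}{W_n(X_n)}\ge c''\,\mathbb Q(\text{path})\,e^{-RT}\,W_T(0)
\]
for a constant $c''>0$. Extend the path by $n_1$ steps with $\xi=-1$. This costs the constant factor $\pi_0(-1)^{n_1}$. It ends at $L=X_{n_1}+n_1\psi_0(-1)$, which is bounded, and is negative for large $n_1$. Summing over these paths proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first describe a random weak learner. Given a small $\mu$, let $a=\mu(\beta-\gamma)s^2/\gamma^4$. The increment is $h=\gamma(\xi-a)$ with $\xi\in\{\pm1\}$, so $|h|\le1$. Given the label $y$, the sign $\xi$ has probability $P_y(\xi)=e^{\xi\tau_y}/(2\cosh\tau_y)$, where $\tau_y$ is chosen to make $\E(y-h)^2=s^2$. That is,
\[
\tanh\tau_y=\frac{(y+\gamma a)^2+\gamma^2-s^2}{2\gamma(y+\gamma a)}
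=y\gamma+s^2a+y\,\frac{\gamma(2\gamma^2-1)}2\,a^2+O(|a|^3)~.
\]
Using $\tanh\beta=\gamma$ and $\cosh\beta=1/s$, we obtain, up to $O(|a|^3)$,
\[
\tau_y=y\beta+a+\frac{y\gamma a^2}{2s^2},\qquad
\log\cosh\tau_y=-\log s+y\gamma a+\frac{a^2}2\Big(1+\frac{\gamma^4}{s^2}\Big)~.
\]
Put $\pi_\mu=\sqrt{P_1P_{-1}}$ and $\psi_\mu=\frac12\log(P_1/P_{-1})$. Then
\[
\log\pi_\mu(\xi)=\log\frac s2+\xi a-\frac{a^2}2\Big(1+\frac{\gamma^4}{s^2}\Big)+O(|a|^3),\qquad
\psi_\mu(\xi)=\xi\beta-\gamma a+O(a^2)~.
\]
It follows that
\begin{align*}
\log Z_\mu&=\log s+\frac{(a+\mu\beta)^2}2-\mu\gamma a-\frac{a^2}2\Big(1+\frac{\gamma^4}{s^2}\Big)+O(|\mu|^3)=\log s+\frac v2\mu^2+O(|\mu|^3),\\
\E_\mu\psi_\mu&=\beta(a+\mu\beta)-\gamma a+O(\mu^2)=v\mu+O(\mu^2),
\end{align*}
and $\E_\mu\psi_\mu^2=\beta^2+O(|\mu|)$. So Lemma~\ref{lem:paths} applies with $R=\log(1/s)$ and $\sigma=\beta$. Under its rule, a sequence $\xi\in\{\pm1\}^T$ has probability $\mathbf P_y(\xi)=e^{yL(\xi)}\prod_t\pi_{\mu_t}(\xi_t)$ given the label $y$. Hence
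\begin{equation}\label{eqn:bayes}
\sum_\xi\min\{\mathbf P_1(\xi),\mathbf P_{-1}(\xi)\}\ge c\,s^T\,T^{-\alpha}~.
\end{equation}

We now realize this process on the training set, against any choice of weights. At each iteration, group the examples into cells by their label and their history of signs. In a given cell, one sign gives $(y-h)^2>s^2$ and the other gives $(y-h)^2<s^2$. Let $p\in(0,1)$ be the probability of the former. If the cell has $k\ge1$ examples, assign that sign to the $\lceil pk\rceil-1$ examples of smallest weight, and the other sign to the rest. In a cell of positive weight, these examples carry less than a fraction $p$ of the weight. So \eqref{eqn:test} holds.

Each split is within one example of the exact proportions. By induction, the final cell $(y,\xi)$ contains at least $\frac m2\mathbf P_y(\xi)-T$ examples. The increments of an example are determined by its signs, and hence so is $f_{T+1}(x_i)$. For each $\xi$, one of the cells $(1,\xi)$ and $(-1,\xi)$ is therefore entirely misclassified. By \eqref{eqn:bayes}, $\err(f_{T+1})\ge\frac c2s^TT^{-\alpha}-T2^T/m$, which proves the theorem for large $m$.
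\end{proof}

\subsection{Boosting without an output unit}

A \emph{reweighting booster} is a black-box booster with $f_{t+1}=g_t$. SelfieBoost, started from $f_1\equiv0$, is an example. Lemmas~\ref{lem:potential} and~\ref{lem:paths} determine the optimal error in this class too. For $b\in(1-s,1]$ let
\[
p(b)=\frac{s^2-(1-b)^2}{4-(1-b)^2},\qquad\text{and define}\qquad
\bar R=\min_b\,\mathrm{KL}\Big(\frac b{1+b}\,\Big\|\,p(b)\Big)~,
\]
where $\mathrm{KL}$ is the relative entropy between Bernoulli distributions.

\begin{theorem}\label{thm:plain}
For every $\rho\in(0,\frac12)$ there is $\bar\alpha\in(0,\frac12]$, given by \eqref{eqn:baralpha}, for which the following holds. Some reweighting booster has $\err(f_{T+1})=O(e^{-\bar RT}\,T^{-\bar\alpha})$ whenever all answers satisfy \eqref{eqn:test} and \eqref{eqn:sup}. Conversely, on training sets as in Theorem~\ref{thm:lower}, such answers can force every reweighting booster to have $\err(f_{T+1})=\Omega(e^{-\bar RT}\,T^{-\bar\alpha})$.
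\end{theorem}

\begin{proof}
We work with the change of margin $u=yh\in[-1,1]$, for which $(y-h)^2=(1-u)^2$. Let $P_b$ give mass $p(b)$ to $u=-1$ and the remaining mass to $u=b$, and let $\E_b$ be its expectation. Then $\E_b(1-u)^2=s^2$. Hence $\E_bu\ge1-s>0$, that is, $p(b)<b/(1+b)$.

The relative entropy in the definition of $\bar R$ equals $\max_\eta(-\log\E_be^{-\eta u})$. The maximizing $\eta$ is positive, and reweighting $P_b$ by $e^{-\eta u}$ gives the law of mean $0$ and variance $b$ on $\{-1,b\}$. The relative entropy tends to infinity as $b\downarrow1-s$. Its derivative at $b=1$ is positive, since $p'(1)=0$. So the minimum is attained at an interior point $b_0$. Fix the corresponding $\eta$, and define
\[
\psi=\eta u,\qquad\chi(u)=e^{-(1-\mu)\psi-\kappa\psi^2/2},\qquad F(b,\mu,\kappa)=\log\E_b\,\chi(u),\qquad\sigma^2=\eta^2b_0~.
\]
At $(b_0,0,0)$ we have $F=-\bar R$, $F_\mu=0$, $F_{\mu\mu}=\sigma^2$ and $F_\kappa=-\sigma^2/2$. Since $b_0$ is stationary and $F_\mu=0$, we also have $F_b=0$.

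For small $\mu,\kappa$, both $\chi'$ and $\chi'''$ are negative on $[-1,1]$. Suppose that $F_b(b,\mu,\kappa)=0$. Let $Q(u)$ be the affine function of $(1-u)^2$ that agrees with $\chi$ at $-1$ and at $b$. Then
\[
Q=e^{F(b,\mu,\kappa)}\,q,\qquad\text{where } q(u)=1+\lambda\left((1-u)^2-s^2\right)\text{ for some }\lambda>0~.
\]
Since $\E_{b'}q=1$ for every $b'$,
\begin{equation}\label{eqn:gap}
e^{F(b',\mu,\kappa)}-e^{F(b,\mu,\kappa)}=(1-p(b'))\,(\chi-Q)(b')~.
\end{equation}
Differentiating at $b'=b$ gives $\chi'(b)=Q'(b)$. The remainder formula for Hermite interpolation now shows that for each $u\in[-1,1]$ there is $\zeta\in[-1,1]$ with
\begin{equation}\label{eqn:hermite}
\chi(u)-Q(u)=\tfrac16\,\chi'''(\zeta)\,(u+1)(u-b)^2\le0~.
\end{equation}
In particular $q>0$. Equations \eqref{eqn:gap} and \eqref{eqn:hermite} also imply $F_{bb}(b_0,0,0)<0$. By the implicit function theorem, $F_b=0$ has a smooth solution $b(\mu,\kappa)$ with $b(0,0)=b_0$. Define, with derivatives taken at $(b_0,0,0)$,
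\begin{equation}\label{eqn:baralpha}
\bar v=\sigma^2+\frac{F_{b\mu}^2}{|F_{bb}|},\qquad\bar\alpha=\frac{\sigma^2}{2\bar v}~.
\end{equation}
As $\partial b/\partial\mu=-F_{b\mu}/F_{bb}$, Taylor expansion gives
\begin{equation}\label{eqn:expansion}
\begin{aligned}
F(b(\mu,\kappa),\mu,\kappa)&=-\bar R+\frac{\bar v}2\mu^2-\frac{\sigma^2}2\kappa+O(|\mu|^3+|\mu|\kappa+\kappa^2),\\
F_\mu(b(\mu,0),\mu,0)&=\bar v\mu+O(\mu^2)~.
\end{aligned}
\end{equation}

For the upper bound, take the $\lambda$ and $q$ that belong to $b(\mu,\kappa)$, and set $G=\log q+\psi$. By \eqref{eqn:hermite},
\[
\mu\psi-\frac\kappa2\psi^2-G=\log\frac\chi q\le F(b(\mu,\kappa),\mu,\kappa)~,
\]
so \eqref{eqn:step} holds with $\bar R$ and $\bar v$. Give example $i$ the score $\ell_t=\eta\,y_if_t(x_i)$ and the parameters $\mu,\kappa$ of Lemma~\ref{lem:potential}, and let $\lambda_{t,i},q_{t,i}$ be the resulting $\lambda,q$. The booster starts with $K_{1,i}=1$, uses $D_i\propto\lambda_{t,i}K_{t,i}$, and sets $K_{t+1,i}=K_{t,i}\,q_{t,i}(y_ih_{t,i})$. By \eqref{eqn:test}, $\sum_iK_{T+1,i}\le m$. A misclassified example has
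\[
\log K_{T+1,i}=\sum_tG_t+|\ell_{T+1}|\ge\bar RT+\bar\alpha\log T-O(1)
\]
by Lemma~\ref{lem:potential}. The upper bound follows.

For the lower bound, let $\xi=-1$ stand for $u=-1$, and $\xi=1$ for $u=b(\mu,0)$. Put $\psi_\mu=\eta u$ and $\pi_\mu=P_{b(\mu,0)}(u)\,e^{-\eta u}$. By \eqref{eqn:expansion} and smoothness, \eqref{eqn:moments} holds with $\bar R$ and $\bar v$. The sum in Lemma~\ref{lem:paths} is exactly the probability that $\sum_tu_t\le0$ when $u_t$ is drawn from $P_{b(\mu_t,0)}$. Splitting cells as in the proof of Theorem~\ref{thm:lower} gives answers that satisfy \eqref{eqn:test} and \eqref{eqn:sup}, and whose training error is at least this probability minus $T2^{T+1}/m$.
\end{proof}

Take $\rho=0.1$, the value suggested in \cite{selfie}. The choice $b=0.3$ gives
\[
\bar R\le\frac3{13}\log\frac{81}{31}+\frac{10}{13}\log\frac{27}{32}<0.091~.
\]
For large $T$ there are therefore runs of SelfieBoost that pass both parts of the test at every iteration and end with error above $e^{-\rho T}$. The exponent of StairBoost for this $\rho$ is $\log(1/s)>0.111$. The faulty step in \cite{selfie} is the inequality $\log\E e^X\le\E X+\frac12\E X^2$, applied to $|X|\le1$. It fails when $X$ is the indicator of a rare event.

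Reweighting alone still gives the rate $O(\log(1/\epsilon)/\rho)$. For $|u|\le1$ we have
\[
e^{-3u/4}\le1-\tfrac34u+\left(e^{3/4}-\tfrac74\right)u^2\le1-\tfrac34\left(u-\tfrac12u^2\right)~.
\]
Since $\E_b[u-\frac12u^2]=\rho$, this shows that $\bar R\ge\frac34\rho$ for every $\rho$.

\subsection{Making progress}

It remains to show that successful iterations are possible. Ordinary weak learning is enough if the network may grow. Indeed, if $w$ takes values in $[-1,1]$ and $\sum_iD_iy_iw(x_i)>\gamma$, then $g_t=f_t+\gamma w$ satisfies \eqref{eqn:test} and \eqref{eqn:sup}. The progress lemma of \cite{selfie} also enlarges the network at each iteration. Our last lemma shows that in the realizable case a relaxed test removes the need for growth.

\begin{lemma}\label{lem:progress}
Let $\Delta=A(1+\sup|\psi|/\delta)$ and $B=(T+1)\Delta$. Modify StairBoost by setting $h_{t,i}=y_i$, in the objective, the test and the update of $K$, whenever $y_ig_t(x_i)\ge B$. Then Theorem~\ref{thm:main} still holds. Moreover, let $\cH$ be a class of networks that is closed under positive scaling and contains $f^*$ with $y_if^*(x_i)\ge1$ for all $i$. Then at every iteration some $g_t\in\cH$ makes the left side of \eqref{eqn:test} equal to zero.
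\end{lemma}

\begin{proof}
For the second claim, take $g_t=Bf^*$. For the first, \eqref{eqn:budget} holds for the modified increments. A misclassified example whose increment was never modified is treated as before. For any other misclassified example, let $t$ be the last iteration at which its increment was modified. Since $|\phi_t(z)-z|\le\Delta$, we have $y_if_{t+1}(x_i)\ge T\Delta$. Fewer than $T$ iterations follow, and each one with $|h|<A/2$ changes the prediction by at most $\Delta$. So some later iteration has $|h|\ge A/2$, which is the first case in the proof of Theorem~\ref{thm:main}.
\end{proof}

It therefore suffices that SGD minimizes the modified left side of \eqref{eqn:test}, over the fixed class $\cH$, to an additive error below the constant $1-2\rho$. The final predictor is then one network from $\cH$ followed by $\phi_T$. As in \cite{selfie}, the success of SGD is an assumption. We do not prove it, and a target with values on a wide grid may be harder to fit in practice.

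\paragraph{Remark:} The cost of the output unit is a larger range of predictions. The proof of Theorem~\ref{thm:main} is unaffected if $\phi_t$ is clipped at a suitable multiple of $A$ of order $AT^2$. The range is thus $O(T^2)$ when \eqref{eqn:sup} holds, and $O(T^{5/2}/\sqrt{\epsilon_T})$ otherwise. Without \eqref{eqn:sup}, the factor $1/\sqrt{\epsilon_T}$ is necessary for any booster whose output is a function of $g_T(x)$. To see this, suppose that $|f_T|\le U$ on a large balanced training set. The weak learner can return $0$ on the lightest examples of each class, up to any fraction below $s^2/(1+U)^2$, and $f_T(x_i)+y_i$ on the others. This satisfies \eqref{eqn:test} and forces an error of order $(1+U)^{-2}$.

\end{document}
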